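# Approximation Schemes for Average Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of choosing $q$ out of $n$ points in $\mathbb{R}^d_+$ so that the regret, averaged over all linear user preferences, is as small as possible. The greedy algorithms of Storandt and Funke approximate the complementary average happiness within $1-1/e$, but their guarantees for the regret itself are unbounded. We prove that, for every fixed $d$ and $\varepsilon>0$, local search finds in polynomial time exactly $q$ points whose average regret is at most $1+\varepsilon$ times the optimum. No assumption on the points is needed. We obtain the same guarantee for the regret minimizing permutation problem. Finally, we show that for every $d\ge3$ the subset problem has no fully polynomial approximation scheme unless P = NP.

## Introduction

A shop that displays $q$ of its $n$ products disappoints every customer whose favorite is left out. Storandt and Funke (2019) measure this by the *average regret*: the utility lost, integrated over all convex combinations of the $d$ criteria, as a fraction of the utility offered by the full catalog. Its complement is the *average happiness*.

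Their main guarantee is that the greedy algorithm achieves a $1-1/e$ fraction of the optimal happiness $h$. For the regret, this gives the factor

$$1+\frac{h}{e(1-h)}$$

(their Corollary 9 and Theorem 10). The factor diverges as $h$ approaches 1, and this is the typical situation. Many of the regret values in their experiments are below $10^{-3}$, where the factor exceeds 360. In this paper, we replace it by $1+\varepsilon$, however small the optimal regret is.

### Related Work

Regret-based subset selection goes back to (Nanongkai et al. 2010). It was shown there that in fixed dimension a constant number of points achieves maximum regret $\varepsilon$. Enumeration therefore approximates the average regret up to an *additive* $\varepsilon$, which says nothing about the ratio to the optimum.

The closely related average regret ratio was studied in (Zeighami and Wong 2019), with an exact algorithm for $d=2$ and NP-hardness for general utility distributions. Both that paper and (Storandt and Funke 2019) give the factor $(e^t-1)/t$ for the reverse greedy algorithm, where $t$ grows without bound as the steepness of the objective tends to 1. Later work gave a $k$-medoid style heuristic (Shetiya et al. 2019) and further approximations of happiness (Luenam, Chen, and Wong 2021). For permutations, the greedy algorithm for min-sum submodular cover gives the factor 4 when the empty prefix is counted (Streeter and Golovin 2008).

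Minimizing average regret amounts to pruning a maximum of affine functions in the $L_1$ norm. In (Gaubert, McEneaney, and Qu 2011), such pruning was identified as a continuous $k$-median problem with a Bregman-type distance and treated heuristically. Local search is an approximation scheme for $k$-median in low-dimensional Euclidean, doubling and minor-free metrics (Cohen-Addad, Klein, and Mathieu 2016; Friggstad, Rezapour, and Salavatipour 2016). These analyses need a relaxed triangle inequality, which is not available here. We do follow their plan of cutting two solutions into small balanced swaps. From the former paper we also take the idea of paying for the cuts by deleting cheap elements of the optimum.

### Contribution

For every fixed dimension, we give a deterministic polynomial-time $(1+\varepsilon)$-approximation of the optimal average regret that uses exactly $q$ points (Theorem 16). To our knowledge, no multiplicative approximation scheme was known for any $d\ge3$.

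The proof rests on a geometric fact. Once nearly useless elements are discarded, almost all interaction between two solutions takes place between elements whose preference regions have similar position and shape. These regions can be arbitrarily thin, but the resulting graph can still be cut into small pieces.

We extend the argument to a $(1+\varepsilon)$-approximation of the accumulated regret of a permutation (Theorem 18). We also show that, for $d\ge3$, the running time for the subset problem cannot be polynomial in $1/\varepsilon$ unless P = NP (Theorem 19).

## Preliminaries

### Basic Setting and Properties

Let $d\ge2$ be fixed and $m=d-1$. The letter $C$ denotes sufficiently large constants that depend only on $d$ and may change between occurrences.

The input is a set $S\subset\mathbb{Q}^d_+$ of $n$ points, not all zero. Preferences form the simplex $\Omega=\{x\in\mathbb{R}^m_+:\sum_i x_i\le1\}$. We identify $s\in S$ with the affine function $s(x)=s_d+\sum_{i\le m}(s_i-s_d)x_i$. For nonempty $A,B\subseteq S$, put

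$$f_A=\max_{a\in A}a,\qquad c(A)=\int_\Omega(f_S-f_A),\qquad \Delta(A,B)=\int_\Omega|f_A-f_B|.$$

We call $c(A)$ the *cost* of $A$. Note that $|c(A)-c(B)|\le\Delta(A,B)\le c(A)+c(B)$. Costs are rationals of polynomial bit length, and they can be computed in polynomial time by triangulation (Storandt and Funke 2019).

**Definition 1 (Average Regret)** *The average regret of $A$ is $r_{avg}(A,S)=c(A)/\int_\Omega f_S$.*

The *cell* of $a\in A$ is the convex polytope $\{x\in\Omega:a(x)=f_A(x)\}$. The cells of $A$ cover $\Omega$ and have disjoint interiors. The *loss* of $a$ in $A$ is $c(A-a)-c(A)$, or $\infty$ if $A=\{a\}$. It equals $\int(a-f_{A-a})^+$, so it cannot decrease when other elements are deleted.

**Definition 2 (reduced)** *For $\lambda>0$, a nonempty set is $\lambda$-reduced if each of its elements has loss at least $\lambda$.*

The cells of a reduced set have positive volume. For a convex body $V\subset\mathbb{R}^m$, we write $|V|$ for its volume and $\operatorname{avg}_V$ for the average over $V$. By John's theorem, we can fix a point $z_V$ and an origin-centered ellipsoid $E_V$ with

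$$z_V+E_V\subseteq V\subseteq z_V+mE_V.$$

Let $V^t=z_V+t(V-z_V)$. By convexity, $x+\theta E_V\subseteq V$ for all $x\in V^{1-\theta}$.

**Definition 3 (close)** *Convex bodies $V,W$ are $K$-close if $W\subseteq z_V+KE_V$ and $V\subseteq z_W+KE_W$.*

### Optimization Problems

Both problems are from (Storandt and Funke 2019). Since $r_{avg}$ is proportional to $c$, we state them in terms of $c$.

**Definition 4 (Regret Minimization Problem)** *For given $1\le q\le n$, minimize $c(A)$ over all $A\subseteq S$ with $|A|=q$.*

**Definition 5 (Regret Minimizing Permutation Problem)** *Minimize $\sum_{i=1}^n c(\{s_1,\dots,s_i\})$ over all orderings $s_1,\dots,s_n$ of $S$.*

## Geometry of Cells

### Estimates within a Cell

The first lemma turns bounds on averages into pointwise bounds.

**Lemma 6** *Let $V\subset\mathbb{R}^m$ be a convex body and $0<\theta\le1/2$.*

*(a) If $l$ is affine, $\operatorname{avg}_V l^+\le\mu$, and $l(x)\ge-\mu$ for some $x\in V^{1-\theta}$, then $|l|\le C\theta^{-d}\mu$ on $V$.*

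*(b) If $\varphi$ is convex, then $\varphi\ge-4d\operatorname{avg}_V|\varphi|$ on $V$.*

*Proof.* (a) The ellipsoid $B=x+\theta E_V\subseteq V$ has volume at least $(\theta/m)^m|V|$. Hence
$$\operatorname{avg}_B|l|=2\operatorname{avg}_Bl^+-l(x)\le C\theta^{-m}\mu.$$
All norms on affine functions on the unit ball are equivalent, so $\sup_B|l|\le C\theta^{-m}\mu$. Dilating an ellipsoid about its center by $t\ge1$ increases $\sup|l|$ by a factor of at most $t$. The claim follows from $V\subseteq x+2mE_V$.

(b) For $x,y\in V$ we have
$$\varphi(x)/d\ge\varphi\big(x/d+(1-1/d)y\big)-(1-1/d)\varphi(y).$$
Average over $y\in V$. The argument of the first term on the right ranges over a subset of $V$ of volume $(1-1/d)^m|V|\ge|V|/e$. So the right side averages to at least $-(e+1)\operatorname{avg}_V|\varphi|$. ∎

**Lemma 7** *For nonempty $A,B\subseteq S$ there is a nonempty $A'\subseteq A$ with $|A'|\le|B|$ and $c(A')\le c(B)+4d\,\Delta(A,B)$.*

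*Proof.* For each $b\in B$ whose cell $W$ has positive volume, put into $A'$ an element $a\in A$ that is best at the centroid $x$ of $W$. Lemma 6(b) for $\varphi=f_A-b$ gives
$$\int_W(b-a)=|W|\,(b-f_A)(x)\le4d\int_W|f_A-f_B|.$$
Sum over the cells. ∎

### Similar Cells

In a reduced set, an element falls behind quickly outside its cell. This forces two cells to be similar if each of the two elements performs well on the cell of the other.

**Lemma 8** *Let $A,B$ be $\lambda$-reduced, and let $a\in A$ and $b\in B$ have cells $V$ and $W$. If $\int_V(f_B-b)\le M\lambda$ and $\int_W(f_A-a)\le M\lambda$ with $M\ge1$, then $V$ and $W$ are $CM^d$-close.*

*Proof.* For $x\in V^{1/2}$, Jensen's inequality on $x+E_V/2$ gives
$$(f_B-b)(x)\le t:=(2m)^mM\lambda/|V|.$$
Suppose $B\ne\{b\}$. The function $\psi=f_{B-b}-b$ is convex, and $W=\{x\in\Omega:\psi(x)\le0\}$. As $b$ has loss at least $\lambda$, some $y\in W$ has $\psi(y)\le-g$, where $g=\lambda/|W|$. Since $\psi(x)\le t$, the point $y+\frac{g}{g+t}(x-y)$ lies in $W$. Thus

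$$V^{1/2}\subseteq y+\big(1+CM|W|/|V|\big)(W-y).\tag{1}$$

If $B=\{b\}$, then $W=\Omega$ and (1) is trivial. The same inclusion holds with the roles of $V$ and $W$ exchanged.

Assume $|W|\le|V|$. Taking volumes in (1) gives $|V|\le CM^m|W|$. So in both inclusions the dilation factor is at most $CM^d$. In particular, $V^{1/2}\subseteq z_W+CM^dE_W$. Each point of $V$ has the form $2x-z_V$ with $x,z_V\in V^{1/2}$, so $V\subseteq z_W+CM^dE_W$ as well. The other containment follows in the same way. ∎

### Cutting Graphs of Similar Cells

Only adjacent cells will be similar, so no single grid fits all of them. We therefore round the shape of a cell first, and then apply a shifted grid (Hochbaum and Maass 1985) adapted to the rounded shape. This is an explicit use of the classical fact that the group of triangular affine maps is amenable.

**Lemma 9** *Let $K\ge2$ and $0<\gamma\le1$. Consider a finite graph whose vertices are convex bodies in $\mathbb{R}^m$, repetitions allowed. Suppose that adjacent bodies are $K$-close and that almost every point lies in at most $\nu$ bodies. Then all degrees are at most $\nu K^{2m}$. Moreover, one can delete at most a $\gamma$ fraction of the edges so that each component has at most $\nu K^{C/\gamma}$ vertices.*

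*Proof.* The neighbors of $V$ lie in $z_V+KE_V$ and have volume at least $K^{-m}|E_V|$ each. This gives the degree bound.

To *round with width $g$* means to round down to the grid $g(\xi+\mathbb{Z})$, with $\xi$ uniform in $[0,1]$. Each quantity below has its own independent $\xi$, which is shared by all bodies. Two numbers at distance $t$ are rounded differently with probability at most $t/g$. Put $\Lambda=K^{2m/\gamma}$ and $D=2m^3K\Lambda/\gamma$.

*Labels.* Write $E_V$ as the image of the unit ball under an upper triangular matrix $U$ with positive diagonal and columns $u_1,\dots,u_m$. Round $\ln U_{jj}$ with width $\ln\Lambda$ and call the result $\ln\omega_j$. Then $1\le U_{jj}/\omega_j\le\Lambda$.

For $j\le m$, let $g_j=(\omega_j/U_{jj})u_j$, and let $y_j$ be $\omega_j$ times the $j$-th unit vector. Let $g_{m+1}=z_V$ and $y_{m+1}=0$. For $j=1,\dots,m+1$ in turn, write
$$g_j=y_j+\sum_{i<j}t_{ij}v_i,$$
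and define $v_j$ by the same expression with every $t_{ij}$ rounded with width $D^{j-1}$. This is possible because $v_1,\dots,v_{j-1}$ form a basis of the span of the first $j-1$ unit vectors. The label of $V$ is $(v_1,\dots,v_{m+1})$. By construction, the coordinates of $u_j$ in the basis $v_1,\dots,v_j$ have absolute value at most $\Lambda D^{j-1}$.

*Adjacent bodies.* Let $V'$ be adjacent to $V$, and mark its data by primes. The entries of $U^{-1}U'$, of its inverse, and of $U^{-1}(z_{V'}-z_V)$ have absolute value at most $K$. In particular, $|\ln U_{jj}-\ln U'_{jj}|\le\ln K$. So all $\omega_j$ agree except with probability at most $\gamma/2$.

Suppose that they agree and that $v_i=v_i'$ for all $i<j$. Then $g_j'-g_j$ is a combination of $u_1,\dots,u_{j-1}$ with coefficients of absolute value at most $K$; for $j\le m$, the $u_j$ terms cancel. Hence $|t'_{ij}-t_{ij}|\le mK\Lambda D^{j-2}$, and $v_j\ne v_j'$ has conditional probability at most $m^2K\Lambda/D=\gamma/(2m)$. Summing over $j=2,\dots,m+1$, the labels differ with total probability at most $\gamma$. Fix shifts for which at most a $\gamma$ fraction of the edges join different labels, and delete these edges.

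*Equal labels.* Use the affine coordinates with origin $v_{m+1}$ and basis $v_1,\dots,v_m$. Every body with this label lies in $[-2D^m,2D^m]^m$. Its volume is at least that of the unit ball, because $\det U\ge\prod_j\omega_j=\det(v_1,\dots,v_m)$. So there are at most $C\nu D^{m^2}\le\nu K^{C/\gamma}$ such bodies. ∎

## Locality and Approximation

We now compare a current solution $L$ with an optimal solution $O$. In all graphs, an element of both sets gives two distinct vertices.

### Exchange Graphs

An edge $(a,b)$ will be a promise that a swap which removes $a$ also inserts $b$.

**Definition 10 (exchange graph)** *An exchange graph for $L,O$ is a nonempty set $G\subseteq L\times O$. Its deficit is the nonnegative function*
$$\rho_G=\min(f_L,f_O)-u_G,\qquad\text{where }u_G=\max_{(a,b)\in G}\min(a,b).$$

**Lemma 11** *Let $L'\subseteq L$, and let $G$ be an exchange graph for $L',O'$. Let $L_1,\dots,L_k\subseteq S$ be such that*

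1. *each element of $L$ is missing from at most one $L_i$,*
2. *each element of $O'$ belongs to some $L_i$, and*
3. *each $L_i$ contains an endpoint of every edge of $G$.*

*Then*
$$\sum_i\big(c(L_i)-c(L)\big)\le\big(c(O')-c(L)\big)+\big(c(L')-c(L)\big)+\int_\Omega\rho_G.$$

*Proof.* Fix a point of $\Omega$. By condition 1, at most one of the terms $f_L-f_{L_i}$ is positive. By condition 3, each term is at most $f_L-u_G$, which is nonnegative. If $f_{O'}>f_L$, then by condition 2 one term is at most $f_L-f_{O'}<0$. In either case,
$$\sum_i(f_L-f_{L_i})\le(f_L-f_{O'})+\min(f_L,f_{O'})-u_G\le(f_L-f_{O'})+(f_L-f_{L'})+\rho_G.$$
Now integrate. ∎

The next lemma is the central step.

**Lemma 12** *Let $L,O$ be $\lambda$-reduced, $\Delta=\Delta(L,O)$ and $0<\delta\le1/2$. There are an exchange graph $G$ and a set $X\subseteq G$ such that*

*(i) $\int_\Omega\rho_G\le\delta\Delta$,*

*(ii) $|X|\le\delta\Delta/\lambda$,*

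*(iii) every edge of $G\setminus X$ joins elements with $K$-close cells, where $K=\delta^{-C}$, and*

*(iv) the graph $G\setminus X$ has at most $\delta^{-C}\Delta/\lambda$ edges that are not isolated.*

*Proof.* Let $\theta=\delta/C_0$ for a large constant $C_0$, and call $V^{1-\theta}$ the *core* of a cell $V$. Elements $a\in L$ and $b\in O$ are *partners* if their cores meet. For an element $a$ of either set with cell $V$, put $\Delta_a=\int_V|f_L-f_O|$. These numbers sum to $2\Delta$. All statements below apply symmetrically to both sets.

Let $b\in O$ be a partner of $a\in L$. Then $b-a$ is at most the convex function $f_O-a$, with equality at a point of the core of $V$. The two parts of Lemma 6 give

$$\sup_V|b-a|\le C\theta^{-d}\Delta_a/|V|.\tag{2}$$

Affine functions with the norm $\sup_V|\cdot|$ form a $d$-dimensional space. By (2) and the usual packing bound, we can choose at most $N=(C\theta^{-d-1})^d$ *representatives* among the partners of $a$ so that every partner is within distance $\theta\Delta_a/|V|$ of one of them.

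Call $a$ *heavy* if $\Delta_a>2N\lambda/\delta$, and *light* otherwise. Let $X$ join each heavy element to its representatives. Let $G$ consist of $X$ and all pairs of light partners. There are at most $\delta\Delta/(N\lambda)$ heavy elements, which proves (ii).

*Proof of (i).* Let $Z$ be the set of points that lie in a core of $L$ and in a core of $O$. A core misses at most an $m\theta$ fraction of its cell. So $Z$ is nonempty, and hence so is $G$.

At a point of $Z$ whose two elements are light, $\rho_G=0$. If one of them, say $a$ with cell $V$, is heavy, then a representative shows $\rho_G\le\theta\Delta_a/|V|$ there. Therefore $\int_Z\rho_G\le2\theta\Delta$.

For the remaining points, we show that the deficit cannot concentrate near the boundary of a cell. Let $a\in L$ have cell $V$, and put $\mu=\operatorname{avg}_V(|f_L-f_O|+\rho_G)$. At some $x\in V^{1/2}$ the averaged function is at most $2^m\mu$. Thus there is an edge $(a',b')$ with
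$$\min(a'(x),b'(x))=u_G(x)\ge a(x)-2^m\mu.$$
Both $a'-a$ and $b'-a$ are at most $|f_L-f_O|$ on $V$. By Lemma 6(a), applied with $1/2$ in place of $\theta$, both have absolute value at most $C\mu$ on all of $V$. Hence $\rho_G\le a-\min(a',b')\le C\mu$ on $V$, where $C$ does not depend on $C_0$.

Integrate this bound over $V\setminus V^{1-\theta}$ and sum over the cells of both sets. These regions cover $\Omega\setminus Z$, so
$$\int_\Omega\rho_G\le2\theta\Delta+C\theta\Big(\Delta+\int_\Omega\rho_G\Big).$$
For large $C_0$, rearranging gives (i).

*Proof of (iii).* Let $a,b$ be light partners with cells $V,W$. By (2),
$$\int_V(f_O-b)\le\Delta_a+\int_V|a-b|\le\delta^{-C}\lambda,$$
and likewise for $\int_W(f_L-a)$. Apply Lemma 8.

*Proof of (iv).* Suppose that $a$, with cell $V$, has two neighbors $b\ne b'$ in $G\setminus X$. The cell $W$ of $b$ lies in $z_V+KE_V$, so $|W|\le K^m|V|$. By (2) and dilation, $|b-b'|\le CK\theta^{-d}\Delta_a/|V|$ on $W$. The loss of $b$ is at most $\int_W|b-b'|$, which gives
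$$\lambda\le CK^d\theta^{-d}\Delta_a.$$
So at most $\delta^{-C}\Delta/\lambda$ vertices have degree two or more. By Lemma 9 with $\nu=2$, each has degree at most $2K^{2m}$. ∎

### Keeping the Size Fixed

Each edge that we cut will force us to keep one element of $L$. To make room for these elements, we shrink $O$.

**Lemma 13** *Let $|L|=|O|=q$, $\Delta=\Delta(L,O)>0$ and $0<\delta\le1/2$. There are $\lambda>0$ and $\lambda$-reduced sets $L'\subseteq L$ and $O'\subseteq O$ with*
$$c(L')-c(L)+c(O')-c(O)\le C\delta\Delta\qquad\text{and}\qquad q-|O'|+1\ge\frac{\delta^2\Delta}{4\lambda}.$$

*Proof.* Delete elements from the two sets as follows, measuring each loss within the element's own current set. After $j$ deletions, stop if all losses are at least $\delta\Delta/(j+1)$. Otherwise delete an element of smallest loss.

Suppose this stops after $J$ deletions with sets $L'$ and $O_1$. Both are $\lambda$-reduced for $\lambda=\delta\Delta/(J+1)$. The losses paid are nondecreasing, and the last one, if any, is below $\delta\Delta/J$. So they total at most $\delta\Delta$, and $\Delta(L',O_1)\le2\Delta$.

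There is a nonempty $O_2\subseteq O_1$ with $|O_2|\le q-J/2$ and $c(O_2)\le c(O_1)+C\Delta$. Indeed, either $O_1$ itself is small enough, or $|L'|\le q-J/2$ and Lemma 7 applies with $A=O_1$ and $B=L'$.

Delete from $O_1$ a uniformly random subset of $O_1\setminus O_2$ of size $\lfloor\delta|O_1\setminus O_2|\rfloor$. At any point of $\Omega$, the best element is deleted with probability at most $\delta$, and the utility then drops by at most $f_{O_1}-f_{O_2}$. So some outcome $O'$ has $c(O')\le c(O_1)+C\delta\Delta$. It is still $\lambda$-reduced, and
$$q-|O'|+1\ge\max\{1,\delta(q-|O_2|)\}\ge\delta(J+1)/4=\delta^2\Delta/(4\lambda).\qquad∎$$

We also need a standard balancing argument. We state it for vectors because the permutation problem requires this.

**Lemma 14** *A finite family of vectors in $\{-p,\dots,p\}^\ell$, $p\ge1$, with coordinatewise nonnegative sum can be partitioned into groups of at most $(2\ell p+1)^\ell$ vectors, each with nonnegative sum.*

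*Proof.* Add negative unit vectors until the sum is zero. By the Steinitz lemma (Grinberg and Sevast'yanov 1980), vectors in $\mathbb{R}^\ell$ of maximum norm at most $p$ that sum to zero can be ordered so that all partial sums have maximum norm at most $\ell p$. If there are more than $(2\ell p+1)^\ell$ vectors, two of the first $(2\ell p+1)^\ell+1$ partial sums coincide. Split off the vectors between them and repeat. Finally, discard the added vectors. ∎

### Local Search

A *$p$-swap* of $L$ is a set of the same size that is obtained by replacing at most $p$ elements.

**Theorem 15** *For $0<\delta\le1/2$ there is $p\le\exp(\delta^{-C})$ with the following property. For all $L,O\subseteq S$ of size $q$, there are $p$-swaps $L_1,\dots,L_k$ of $L$ with $k\le q$ and*
$$\sum_i\big(c(L_i)-c(L)\big)\le c(O)-c(L)+\delta\,\Delta(L,O).$$

*Proof.* Let $\Delta=\Delta(L,O)$. If $\Delta=0$, take $k=0$. Otherwise take $L',O',\lambda$ from Lemma 13, so that $\Delta(L',O')\le C\Delta$. Apply Lemma 12 to $L',O'$ with accuracy $\delta^2/C$, chosen so that
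$$\int_\Omega\rho_G\le\delta\Delta\qquad\text{and}\qquad|X|\le\delta^2\Delta/(16\lambda).$$

Apply Lemma 9 with $\nu=2$ and $\gamma=\delta^C$ to the edges of $G\setminus X$ that are not isolated. By Lemma 12(iv), it deletes at most $\delta^2\Delta/(16\lambda)$ edges. Delete $X$ as well. The remaining graph on the elements of $L'$ and $O'$ has components of size at most $p_0=\exp(\delta^{-C})$.

The number of deleted edges is an integer smaller than $q-|O'|+1$. Call their endpoints in $L'$ *pinned*. Then at most $q-|O'|$ elements are pinned.

Each component, including each isolated vertex, defines a *move*: remove its unpinned elements of $L'$ and insert its elements of $O'$. Each element of $L\setminus L'$ defines a move that only removes it. In total, the moves remove at least $|O'|$ elements and insert $|O'|$. By Lemma 14 with $\ell=1$, they can be grouped, at most $2p_0+1$ at a time, so that no group inserts more than it removes.

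Discard the groups that remove nothing, which leaves at most $q$. Apply each group separately to $L$, and fill the result up to size $q$ with elements of $L$.

The resulting sets satisfy conditions 1 and 2 of Lemma 11. For condition 3, let $(a,b)\in G$. If a group removes $a$, then $a$ is not pinned, so $b$ lies in the same component and is inserted. Lemmas 11 and 13 now give the claim with $C\delta$ in place of $\delta$. Rescale $\delta$. ∎

Given $0<\varepsilon\le1/2$, the algorithm takes $p$ from Theorem 15 for $\delta=\varepsilon/5$ and proceeds as follows.

1. Run reverse greedy: start with $L=S$ and delete an element of smallest loss until $|L|=q$.
2. Repeat $\lceil2q(n\ln(9d)+\ln(2/\varepsilon))\rceil$ times: replace $L$ by its cheapest $p$-swap, which may be $L$ itself.

**Theorem 16** *For every fixed $d$, the algorithm returns a set $L$ of exactly $q$ points with*
$$r_{avg}(L,S)\le(1+\varepsilon)\min_{|O|=q}r_{avg}(O,S).$$
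*Its running time is $n^{\exp(\varepsilon^{-C})}$ times a polynomial in the input length.*

*Proof.* Let $O$ be optimal and $c^*=c(O)$. By Lemma 7, every set $A$ with more than $q$ elements has a proper subset of cost at most
$$c^*+4d(c(A)+c^*)\le9d\max\{c(A),c^*\}.$$
The best single deletion from $A$ is at least as good. Since $c(S)=0$, step 1 ends with $c(L)\le(9d)^nc^*$.

Let $g=c(L)-\frac{1+\delta}{1-\delta}c^*$. As $\Delta(L,O)\le c(L)+c^*$, the sum in Theorem 15 is at most $-(1-\delta)g$. So while $g>0$, each round lowers the cost by at least $g/(2q)$. After step 2 we have $g\le\varepsilon c^*/2$. The guarantee follows from $\frac{1+\delta}{1-\delta}\le1+\varepsilon/2$. Each round evaluates $n^{O(p)}$ costs. ∎

The same set is nearly optimal for happiness. The sum of the $d$ points that maximize the individual coordinates dominates $f_S$, so the optimal happiness $h$ is at least $1/d$. Hence $L$ has happiness at least $h-\varepsilon\ge(1-d\varepsilon)h$.

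## Regret Minimizing Permutations

For permutations, many nested sets must be good at once. We first handle a constant number of them.

### A Constant Number of Layers

A *layering* is a tuple $\mathcal L=(L^1,\dots,L^\ell)$ of subsets of $S$ with $L^1\ne\emptyset$. Given positive weights $w_j$, its cost is
$$c(\mathcal L)=\sum_jw_j\,c(L^1\cup\dots\cup L^j).$$
We keep only the first occurrence of each element, which does not affect the cost.

**Lemma 17** *Fix $d,\ell,\kappa$ and $\varepsilon>0$. Let integers $n_1,\dots,n_\ell\ge1$ and $0\le t\le n$ satisfy $\sum_jn_j\le\kappa(t+1)$. Let the weights be integers that differ by a factor of at most $\kappa$. In polynomial time, one can find a layering with $|L^j|\le n_j+t$ for all $j$ whose cost is at most $1+\varepsilon$ times that of the best layering $\mathcal O$ with $|O^j|\le n_j$ for all $j$.*

*Proof.* Let $\mathcal L$ be any layering within the capacities $n_j+t$. Let $A^j$ and $B^j$ be the unions of the first $j$ layers of $\mathcal L$ and $\mathcal O$. These $2\ell$ sets have total size at most $N=2\ell(\kappa+\ell)(t+1)$. Let $\Gamma$ be the unweighted sum of their costs; we may assume $\Gamma>0$. Choose a small constant $\delta$ with $9\ell\delta N<t+1$, and put $\lambda=\delta\Gamma/N$.

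In each of the $2\ell$ sets separately, delete elements of loss below $\lambda$ one at a time. This gives $\lambda$-reduced sets $\bar A^j,\bar B^j$ and raises the total cost by at most $\delta\Gamma$. A *copy* of an element of $\mathcal L$ is an occurrence in some $\bar A^j$, together with its cell there. Copies of elements of $\mathcal O$ are defined likewise.

*The graph.* Apply Lemma 12 with accuracy $\delta^2$ to each pair $\bar A^j,\bar B^j$. As $\sum_j\Delta(\bar A^j,\bar B^j)\le2\Gamma$, we obtain $G_j,X_j$ with
$$\sum_j\int_\Omega\rho_{G_j}\le2\delta^2\Gamma\qquad\text{and}\qquad\sum_j|X_j|\le2\delta N.$$
Call a copy of $s$ with cell $V$ *expensive* if $\int_V(f_S-s)>\lambda/\delta^2$. These integrals sum to at most $2\Gamma$, so at most $2\delta N$ copies are expensive.

For each element of either layering that has no expensive copy, link its copies by a path. Linked copies have $C\delta^{-2d}$-close cells, by Lemma 8 with $a=b=s$. Hence Lemma 9 applies, with $\nu=2\ell$, to the graph formed by the links and all $G_j\setminus X_j$. This graph has at most $N$ vertices and constant degree. So we can delete at most $\delta N$ edges and leave components of constant size.

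*The moves.* Call an element *split* if its copies lie in more than one component. A split element has an expensive copy or a deleted link, so there are at most $3\delta N$ of them. Pin each element of $\mathcal L$ that is split or has a copy incident to a deleted edge or to an edge of some $X_j$. At most $6\delta N$ elements are pinned.

Each component defines a move. It removes the unpinned elements of $\mathcal L$ that have a copy in the component. For every $j$, it also inserts into layer $j$ the elements of $O^j$ that have a copy in the component. An element of $\mathcal L$ without copies is removed by a move of its own. Each unused slot of $\mathcal L$ gives a dummy move that counts as one removal from its layer.

In each layer, removals minus insertions total at least $t-6\delta N-3\ell\delta N>-1$. This integer is therefore nonnegative. Lemma 14 arranges the moves into groups of constant size, each of which respects all capacities when applied to $\mathcal L$. At most $2N$ groups contain a move that is not a dummy. Let $\mathcal L_i$ be the layerings that these groups produce.

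*The improvement.* For each $j$, the unions of the first $j$ layers of the $\mathcal L_i$ satisfy the conditions of Lemma 11 for $A^j,\bar A^j,\bar B^j,G_j$. Indeed, each element is removed by at most one move, and each element of $\bar B^j$ is inserted into one of the first $j$ layers by the component of each of its copies. Also, an unpinned endpoint of an edge of $G_j$ shares its component with the other endpoint. In particular, the first layers are nonempty. Summing with the weights gives
$$\sum_i\big(c(\mathcal L_i)-c(\mathcal L)\big)\le c(\mathcal O)-c(\mathcal L)+2\delta\kappa\big(c(\mathcal O)+c(\mathcal L)\big).$$

For small $\delta$, the best change of constantly many elements therefore shrinks any positive excess $c(\mathcal L)-(1+\varepsilon/2)c(\mathcal O)$ by a factor of $1-1/(4N)$ or better. All nonzero costs lie between $2^{-b}$ and $2^b$ for some $b$ polynomial in the input length. So polynomially many such steps suffice from any start, also when $c(\mathcal O)=0$. ∎

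### From Layers to Permutations

We now restart the ordering at geometrically spaced positions, following the technique of (Sitters 2014) for minimum latency problems.

**Theorem 18** *For every fixed $d$ and $\varepsilon>0$, the regret minimizing permutation problem has a deterministic polynomial-time $(1+\varepsilon)$-approximation.*

*Proof.* Let $\varepsilon\le1/2$ and $\ell=\lceil\varepsilon^{-2}\rceil$. Put $q_{-1}=0$ and $q_{j+1}=\lfloor(1+\varepsilon)q_j\rfloor+1$, so that $q_0=1$. For an offset $o\in\{0,\dots,\ell-1\}$, divide the indices $j\ge0$ into blocks that end at the indices congruent to $o$ modulo $\ell$.

For a block with first index $i$, use the layer sizes $q_i,\ q_{i+1}-q_i,\ q_{i+2}-q_{i+1},\dots$ and the slack $t=\lfloor\varepsilon q_i/\ell\rfloor$. Its layers up to index $j$ have total capacity $\hat q_j=q_j+(j-i+1)t\le(1+\varepsilon)q_j$. If all layers of all blocks are written consecutively at full capacity, then layer $j$ ends at position
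$$\tau_j=\hat q_j+\sum_{0\le k<j,\ k\equiv o}\hat q_k.$$
Note that $\tau_0=1$.

Use the weights $w_j=\tau_{j+1}-\tau_j$. They satisfy $\varepsilon q_j\le w_j\le6q_j$, and $q_{j+1}\le3q_j$. So Lemma 17 applies to each block with $q_i<n$, with $\kappa$ depending only on $\varepsilon$. At the first block with $q_i\ge n$, take $S$ as the first layer and stop.

Pad each layer to its capacity and concatenate the layers. Then delete repeated elements, which can only enlarge the set of the first $k$ entries for each $k$. Let $c_j^*$ be the cost of the first $\min(q_j,n)$ elements of an optimal permutation. These prefixes give a feasible layering for every block. So our permutation costs at most
$$(1+\varepsilon)\sum_jw_jc_j^*=(1+\varepsilon)\sum_j(\tau_{j+1}-1)(c_j^*-c_{j+1}^*).$$

For a uniformly random offset,
$$\mathbb E[\tau_{j+1}]-1\le(1+\varepsilon)q_{j+1}-1+\frac{1+\varepsilon}{\ell}\sum_{k\le j}q_k\le(1+7\varepsilon)q_j.$$
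Moreover, $\sum_jq_j(c_j^*-c_{j+1}^*)=\sum_j(q_j-q_{j-1})c_j^*$ is at most the optimum, because prefix costs are nonincreasing. The best of the $\ell$ offsets thus achieves the factor $(1+\varepsilon)(1+7\varepsilon)$. Rescale $\varepsilon$. ∎

## Hardness

Given a set $I$ of points of the unit triangular lattice with polynomially bounded coordinates, it is NP-complete to decide whether $I$ contains $k$ pairwise nonadjacent points (Bringmann, Cabello, and Emmerich 2017, Lemma 3.1 and its proof). That paper used this problem for hypervolume subset selection. We use it with a different gadget.

**Theorem 19** *For every fixed $d\ge3$, the regret minimization problem is NP-hard. It has no fully polynomial approximation scheme unless P = NP.*

*Proof.* Assume $1\le k\le|I|$. Let the integer $M\ge2$ bound the norms of the points of $I$ and of their lattice neighbors. Let $P$ be the set of lattice points in the regular lattice hexagon of side $2M$ about the origin. Let $Q$ be a lattice rhombus that contains this hexagon with a large constant margin. For now, we integrate over $Q$ instead of $\Omega$.

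Put $\eta_p=0$ for $p\notin I$, and solve
$$6\eta_p-\sum_{p'\sim p}\eta_{p'}=1\qquad(p\in I),$$
where $\sim$ denotes lattice adjacency. The function $(M^2-\|p\|^2)/6$ satisfies the same equations. By the discrete maximum principle, there is a unique solution, it is rational, and $0\le\eta_p\le M^2$. For $p\in P$, define
$$s_p(y)=2\langle p,y\rangle-\|p\|^2-\sigma\eta_p,\qquad\sigma=\frac1{C_0kM^4},$$
where $C_0$ is a large integer constant. We ask for $q=|P|-k$ of these functions.

*Losses.* For $\sigma=0$, the cells are Voronoi cells. Each interior point $p$ of $P$ has a hexagonal cell of the same area $6\beta$, and the same loss $v$. Each point of this cell is within distance 1 of a neighbor of $p$, and at distance at least $2/\sqrt3$ from all lattice points other than $p$ and its neighbors. So the second best function on the cell of $p$ belongs to a neighbor, also after the perturbation.

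For $\sigma=0$, each neighbor is second best on one sixth of the cell. The perturbation changes values by $O(\sigma M^2)$ and changes these regions by area $O(\sigma M^2)$. Hence $p\in I$ has loss
$$v-\sigma\beta\sum_{p'\sim p}(\eta_p-\eta_{p'})+O(\sigma^2M^4)=v-\sigma\beta+O(\sigma^2M^4).$$

Every $p\notin I$ has loss at least $v$. For interior points this holds because only other functions were lowered. For a boundary point with outer unit normal $u$, the function $s_p$ exceeds all others by at least $1/2$ at $p+y+tu$ whenever $\|y\|\le1/4$ and $t\ge0$. So a large constant margin suffices.

*The gap.* Deleting a set of functions costs at least the sum of their losses. Equality holds for an independent subset of $I$. If the set contains two adjacent points of $I$, the cost exceeds this sum by at least a positive absolute constant, because near their midpoint both functions lead all others by a constant margin.

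Thus, up to an error of $O(k\sigma^2M^4)=O(\sigma/C_0)$, the optimum is at most $k(v-\sigma\beta)$ for a yes-instance and at least $k(v-\sigma\beta)+\sigma\beta$ for a no-instance. The two bounds differ by a factor of at least $1+\sigma/(Ck)$.

*Transfer to $\Omega$.* In lattice coordinates, the $s_p$ have rational coefficients and $Q$ is a square. Map it affinely to the square $[0,\zeta]^2$ in the variables $x_1,x_2$. Integrating out the other variables gives a density proportional to $(1-x_1-x_2)^{d-3}$, which varies by a factor of $1+O(\zeta)$ on this square. Outside the square, the solution of a yes-instance has no regret, and the cost in a no-instance can only grow. So choosing $\zeta$ as a small constant times $\sigma/k$ preserves an inverse polynomial relative gap.

Finally, add a common constant to make all functions positive on $\Omega$. Their values at the $d$ vertices of $\Omega$ are the coordinates of the input points. ∎

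## Conclusions and Future Work

In every fixed dimension, the average regret of a subset and the accumulated regret of a permutation can both be approximated within $1+\varepsilon$ in polynomial time. For subsets and $d\ge3$, a fully polynomial scheme would imply P = NP. Our results are theoretical: the swap size from Lemma 9 is far too large for an implementation. It remains open whether the exponent of $n$ can be made independent of $\varepsilon$.
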